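# The Price of Convexity: Optimal Margins for Faithful Knowledge Base Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Faithfulness guarantees for knowledge base embeddings are stated for loss zero, but optimizers stop at a positive tolerance. We ask how small that tolerance must be for the guarantee to survive on data with $n$ individuals, and call this threshold the *margin*. For every $\mathcal{ELH}_\bot$ ontology we determine the best margin of any complete embedding method whose losses are convex in the vectors of individuals, in any dimension and with regions of any convex shape. It is either $\Theta(n^{-k})$ for a computable integer $k\ge 0$, or $2^{-\Theta(n)}$, and every rate occurs. In the constant, polynomial and exponential cases, consistency checking is first-order rewritable, NL-complete and P-complete, respectively. For all of $\mathcal{ALCHI}$, one linear program attains the optimal margin, and this margin is constant exactly for the first-order rewritable ontologies. We also give a polynomial-size linear program that learns faithful $\mathcal{ELH}_\bot$ embeddings. Conjunction is thus compatible with convex optimization, but recursion through conjunction has an unavoidable cost in precision.

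## 1 Introduction

Region-based knowledge base (KB) embeddings represent individuals by vectors, and concepts and roles by regions, usually convex ones (Gutiérrez-Basulto and Schockaert 2018; Abboud et al. 2020). Their typical guarantee is that an embedding of loss zero is a model of the KB (Kulmanov et al. 2019; Xiong et al. 2022; Jackermeier et al. 2024). Its predictions then never contradict the KB, a property known as *weak faithfulness* (Özçep et al. 2020; Bourgaux et al. 2024).

Such a guarantee is useful only if the optimizer finds the embedding. With BoxLitE, Lourenço et al. (2026) showed that for DL-Lite$^{\mathcal H}$ the search can be made a convex program. They chose this language because they expected conjunction on the left of inclusions, as in $\mathcal{EL}$, to destroy convexity. This raises a question that does not depend on boxes: *which ontologies can be embedded faithfully by convex means, and at what cost?*

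In this paper, we show that the cost is numerical precision. A solver returns an embedding whose loss is at most some $\varepsilon>0$. The *margin* of a method is the threshold below which every such embedding of $n$ individuals is faithful. In detail,

- we give, for every $\mathcal{ALCHI}$ ontology, a linear program with the **best margin among all complete convex methods** (Theorem 1);
- we characterize when a sound and complete convex method exists, and prove that the **margin is constant exactly for first-order rewritable ontologies** (Theorem 2);
- we determine the **exact rate of the margin for every $\mathcal{ELH}_\bot$ ontology** (Theorem 3);
- we formulate faithful $\mathcal{ELH}_\bot$ embedding, **conjunction included, as a linear program of polynomial size** (Theorem 4).

**Main Contribution.** Our main result is Theorem 3. It assigns to each $\mathcal{ELH}_\bot$ ontology a computable *nesting depth* $k$, which fixes both the optimal margin and the data complexity.

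| Nesting depth | Optimal margin | Consistency checking |
|---|---|---|
| $k=0$ | $\Theta(1)$ | first-order rewritable |
| $1\le k<\infty$ | $\Theta(n^{-k})$ | NL-complete |
| $k=\infty$ | $2^{-\Theta(n)}$ | P-complete |

These limits use convexity only in the vectors of individuals. They therefore also bind methods that train convex regions by nonconvex optimization. They take effect on small data. For a TBox with four axioms, every complete convex method has an embedding of a consistent KB with 28 individuals that has normalized loss below $10^{-8}$ and gives loss zero to an assertion contradicting the KB (Example 1).

Earlier guarantees that we know of concern exact models. Convex geometric models exist for quasi-chained rules (Gutiérrez-Basulto and Schockaert 2018), and strongly faithful ones exist for $\mathcal{ELH}$ (Lacerda et al. 2024). The three complexity classes in the table were identified for $\mathcal{EL}$ by Lutz and Sabellek (2022). The middle column, which splits their NL case into infinitely many levels, is new. Section 7 lists the techniques we borrow.

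**Organization.** Section 2 gives basic definitions. Section 3 introduces margins and the optimal method. Sections 4 and 5 treat $\mathcal{ALCHI}$ and $\mathcal{ELH}_\bot$. Section 6 gives the polynomial-size program. Section 7 discusses related techniques and scope, and Section 8 concludes. Full proofs are in the appendix.

## 2 Basic Definitions: Ontologies and Templates

We use the standard syntax and semantics of description logics. Fix a satisfiable $\mathcal{ALCHI}$ TBox $\mathcal T$ and a finite set $\Sigma$ of concept and role names that may occur in the data.

An *ABox* $\mathcal A$ consists of a finite nonempty set $\mathsf{ind}(\mathcal A)$ of individuals and a set of assertions $A(a)$ and $r(a,b)$ about them, with $A,r\in\Sigma$. It is *consistent* if $(\mathcal T,\mathcal A)$ has a model. We assume that some ABox is inconsistent. Constants in asymptotic notation depend only on $\mathcal T$ and $\Sigma$.

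We write $\mathcal A\to\mathcal A'$ if there is a homomorphism, that is, a map of individuals that preserves assertions. An ABox is a *tree* if its role assertions, read as undirected edges, form a tree without loops or parallel edges.

**Templates.** We use two known facts.

**Fact 1** (Bienvenu et al. 2014). *There is an ABox $\mathcal B$, called a* template, *such that $\mathcal A$ is consistent iff $\mathcal A\to\mathcal B$.*

In particular, $\mathcal B$ is consistent. A *labelling* of $\mathcal A$ is any map $\mathsf{ind}(\mathcal A)\to\mathsf{ind}(\mathcal B)$. It *violates* an assertion if the image of that assertion is not in $\mathcal B$.

We call $(\mathcal T,\Sigma)$ *FO-rewritable* if a first-order sentence holds in exactly the inconsistent ABoxes.

**Fact 2** (Nešetřil and Tardif 2000; Atserias 2008; Larose et al. 2007). *The following are equivalent:*

*(a) $(\mathcal T,\Sigma)$ is FO-rewritable;*

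*(b) there is a finite set of inconsistent trees such that every inconsistent ABox receives a homomorphism from one of them;*

*(c) the inclusion-minimal inconsistent ABoxes have bounded diameter.*

**Types for $\mathcal{ELH}_\bot$.** Let $\mathsf N$ consist of $\top$, $\bot$ and the concept names of $\mathcal T$ and $\Sigma$. An $\mathcal{ELH}_\bot$ TBox in normal form has axioms
$$A\sqcap A'\sqsubseteq B,\qquad \exists r.A\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad r\sqsubseteq s,$$
with $A,A',B\in\mathsf N$. Normalization with fresh names outside $\Sigma$ does not change which ABoxes are consistent, and subsumption is decidable in polynomial time (Baader et al. 2005). For $t\subseteq\mathsf N$ put
$$\mathsf{cl}(t)=\{B\in\mathsf N\mid \mathcal T\models {\sqcap}\,t\sqsubseteq B\},\qquad r[t]=\{B\in\mathsf N\mid\mathcal T\models\exists r.{\sqcap}\,t\sqsubseteq B\}.$$
A *type* is a set $t$ with $t=\mathsf{cl}(t)$. Both operators are monotone, the only type containing $\bot$ is $\mathsf N$, and $r[\mathsf N]=\mathsf N$.

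By the usual canonical model construction, the types other than $\mathsf N$ form a template, in which $A(t)$ holds iff $A\in t$, and $r(t,t')$ holds iff $r[t']\subseteq t$. We use this template for $\mathcal{ELH}_\bot$ and omit $\top$ when listing a type.

## 3 Convex Embeddings and Their Margin

**Definition 1.** A *convex method* $M$ for $(\mathcal T,\Sigma)$ is a set of *settings*. A setting consists of a convex subset $X$ of a real vector space and convex functions
$$\ell_A:X\to[0,1],\qquad \ell_r:X\times X\to[0,1]\qquad(A,r\in\Sigma).$$
An *embedding* of $\mathcal A$ chooses a setting and a vector $x_a\in X$ for each individual. The assertions $A(a)$ and $r(a,b)$ have *loss* $\ell_A(x_a)$ and $\ell_r(x_a,x_b)$. The loss of the embedding is the largest loss of an assertion of $\mathcal A$.

The method is *complete* if every consistent ABox has an embedding of loss zero, and *sound* if no other ABox has one.

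**Intuition.** A setting holds everything except the vectors of individuals, including the dimension and the learned regions. The TBox enters through the choice of settings, on which we impose no restriction.

In BoxLitE, a setting is a choice of boxes that satisfies the constraints. The vector $x_a$ is a position together with a bump, and the losses are the rescaled positive parts of its assertion losses. Any model with convex regions in a bounded convex universe also fits, with the rescaled distance to a region as the loss.

**Definition 2.** The *margin* $\gamma_M(n)$ is the infimum of the losses of embeddings of inconsistent ABoxes with at most $n$ individuals.

An embedding of $\mathcal A$ is *$\varepsilon$-faithful* if every $\Sigma$-assertion over $\mathsf{ind}(\mathcal A)$ with loss at most $\varepsilon$ is consistent with $(\mathcal T,\mathcal A)$. For $\varepsilon=0$ this is weak faithfulness for assertions.

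**Proposition 1.** *If $\varepsilon<\gamma_M(n)$, then every embedding of loss at most $\varepsilon$ of an ABox with at most $n$ individuals is $\varepsilon$-faithful. If $\varepsilon>\gamma_M(n)$, this fails for some consistent ABox with at most $n$ individuals.*

**The Universal Method.** The method $U$ has a single setting. Its vectors are the probability distributions on $\mathsf{ind}(\mathcal B)$, and
$$\ell_A(\mu)=\Pr_{t\sim\mu}[A(t)\notin\mathcal B],\qquad \ell_r(\mu,\nu)=\min_{\kappa}\Pr_{(s,t)\sim\kappa}[r(s,t)\notin\mathcal B].$$
Here $\kappa$ ranges over the *couplings* of $\mu$ and $\nu$, that is, the joint distributions with these marginals. Let $\delta(\mathcal A)$ be the least loss of a $U$-embedding of $\mathcal A$. It is the value of a linear program in the distributions and couplings.

**Theorem 1.** *$U$ is a complete convex method. Every complete convex method $M$ has, for every ABox $\mathcal A$, an embedding of loss at most $\delta(\mathcal A)$. Hence $\gamma_M(n)\le\gamma_U(n)$.*

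We call $\gamma(n):=\gamma_U(n)$ the *optimal margin*. By Theorem 1 it does not depend on the choice of template.

**Example 1.** Let $\mathcal T=\{\exists r.A\sqsubseteq B,\ \exists s.A\sqsubseteq C,\ B\sqcap C\sqsubseteq A,\ A\sqcap F\sqsubseteq\bot\}$. It says that a trait $A$ is inherited when both parents have it. Take the consistent ABox with $A(a_0)$ and with $r(a_{i+1},a_i)$, $s(a_{i+1},a_i)$ for $i<m$. It entails $A(a_m)$, so $F(a_m)$ contradicts it.

Let $\pi_i=2^{i-m}$. Give $a_0$ the type $\emptyset$ with probability $\pi_0$, and $\{A\}$ otherwise. Give $a_{i+1}$ each of $\{B\}$ and $\{C\}$ with probability $\pi_i$, and $\{A,B,C\}$ otherwise. Then $a_i$ lacks $A$ with probability $\pi_i$.

Couple this event with "$a_{i+1}$ lacks $B$" for $r$, and with "$a_{i+1}$ lacks $C$" for $s$. All role assertions get loss zero. Since $a_m$ lacks $A$ surely, we may add $F$ to its types. The embedding has loss $2^{-m}$, and $F(a_m)$ has loss zero. The proof of Theorem 1 transfers both bounds to every complete convex method. The claim in the introduction is the case $m=27$.

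## 4 Faithfulness under Expressive Ontologies

A *symmetric polymorphism* of arity $m$ is a homomorphism from the direct power $\mathcal B^m$ to $\mathcal B$ that is invariant under permuting its arguments.

**Theorem 2.** *Let $\mathcal T$ be an $\mathcal{ALCHI}$ TBox.*

*i) A sound and complete convex method exists iff $\mathcal B$ has symmetric polymorphisms of all arities. In that case $\gamma(n)\ge2^{-O(n)}$.*

*ii) If $(\mathcal T,\Sigma)$ is FO-rewritable, then $\gamma(n)=\Theta(1)$.*

*iii) Otherwise, $\gamma(n)=O(1/n)$.*

Intersection of types is a symmetric polymorphism, so every $\mathcal{ELH}_\bot$ TBox meets the condition in i). The $\mathcal{ALC}$ TBox $\{A\sqsubseteq\forall r.\neg A,\ \neg A\sqsubseteq\forall r.A\}$ does not. Indeed, the midpoint of a zero-loss embedding of $\{r(a,b),r(b,a)\}$ embeds the inconsistent ABox $\{r(c,c)\}$.

Informally, items ii) and iii) say that one tolerance suffices for all data sizes exactly when the ontology is FO-rewritable. DL-Lite$^{\mathcal H}$ ontologies have this property, which supports the choice of language in BoxLitE independently of its geometry.

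## 5 The Exact Margin of $\mathcal{ELH}_\bot$ Ontologies

A *ditree* is a rooted tree ABox whose edges point away from the root. Its nodes are evaluated bottom-up by
$$\mathsf{val}(v)=\mathsf{cl}\Big(\{A\mid A(v)\text{ is asserted}\}\cup\bigcup_{r(v,w)}r[\mathsf{val}(w)]\Big).\tag{1}$$
The *value* of a ditree is that of its root. A ditree is inconsistent iff its value is $\mathsf N$. Let $\Lambda$ be the set of values of ditrees.

A *context* is a ditree with one or two distinct designated leaves, its *inputs*. These differ from the root and carry no concept assertions. Prescribing the values of the inputs and applying (1) elsewhere defines a monotone function $g(x)$ or $g(x,y)$.

**Definition 3.** A *gap* is a pair $p=(p^-,p^+)$ of members of $\Lambda$ with $p^-\subsetneq p^+\ne\mathsf N$. For gaps $p$ and $q$:

- $p$ is *recurrent* if some context has $g(p^+)=p^+$ and $g(p^-)=p^-$;
- $p$ is *exposed* if some context has $f(p^+)=\mathsf N\ne f(p^-)$;
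- $p$ *feeds* $q$, written $p\rhd q$, if some context has
$$g(q^+,p^+)=q^+,\qquad g(q^-,p^+)=g(q^+,p^-)=q^-.$$

A *chain* of length $j\ge1$ is a sequence $p_1\rhd\dots\rhd p_j$ with $p_1$ recurrent. The *nesting depth* of $(\mathcal T,\Sigma)$ is the supremum of the lengths of chains that end in an exposed gap. It is $0$ if there is no such chain.

**Intuition.** A gap records what a derivation loses when one premise is missing. A recurrent gap can travel along arbitrarily long paths, and an exposed gap can decide consistency. If $p\rhd q$, then each step of a recursion for $q^+$ can require $p^+$ as a conjunct.

**Theorem 3.** *Let $\mathcal T$ be an $\mathcal{ELH}_\bot$ TBox, and let $k$ be the nesting depth of $(\mathcal T,\Sigma)$. Then*
$$\gamma(n)=\Theta(n^{-k})\ \text{ if }k<\infty,\qquad\qquad\gamma(n)=2^{-\Theta(n)}\ \text{ if }k=\infty.$$

*Sketch.* Under convex mixing, the errors at the two inputs of a feeding context add up. Reusing one individual as the second input of $m$ consecutive contexts multiplies its error by $m$, and a chain repeats this $k$ times. Conversely, an inconsistent tree with $m$ assertions forces loss at least $1/m$ on every ABox it maps to. A Ramsey argument shows that a smallest such tree has size $O(n^k)$, since a larger one would yield a chain of length $k+1$. ∎

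**Corollary 1.** *Deciding whether an ABox is inconsistent is FO-rewritable if $k=0$, NL-complete if $1\le k<\infty$, and P-complete if $k=\infty$.*

**Corollary 2.** *The nesting depth is computable in exponential time from $\mathcal T$ and $\Sigma$. Every value in $\{0,1,2,\dots,\infty\}$ occurs.*

## 6 A Convex Optimization Problem for $\mathcal{ELH}_\bot$

The method $U$ learns no regions, and its dimension can be exponential in $|\mathcal T|$. We now give a polynomial-size program in the format of BoxLitE, with the TBox in the constraints and the ABox in the objective.

**Universe.** A point is a pair $(y,z)\in Y\times Q$. Here $Q=[-1,1]^d$ for any $d\ge0$, and
$$Y=\{y\in[0,1]^{\mathsf N}\mid y_\top=0,\ y_\bot=1,\ \ y_B\le y_A+y_{A'}\text{ whenever }\mathcal T\models A\sqcap A'\sqsubseteq B\}.$$

**Regions.** The variables are a point for each individual and the corners of nonempty closed boxes. There is a box $P_A\subseteq Q$ for each $A\in\mathsf N$, with $P_\top=Q$, and a box $W_r\subseteq[-2,2]^d$ for each role name. Within the universe, set
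$$\eta(A)=\{(y,z)\mid y_A=0,\ z\in P_A\},$$
$$\eta(r)=\{((y,z),(y',z'))\mid z-z'\in W_r,\ \ y_B\le y'_A\text{ whenever }\mathcal T\models\exists r.A\sqsubseteq B\}.$$
We read $\eta$ as a classical interpretation with domain $Y\times Q$, so conjunction is set intersection.

**TBox Axiom Constraints.** Sums of boxes are Minkowski sums, so each inclusion below is linear in the corners.

| Axiom of $\mathcal T$ | Constraint |
|---|---|
| $A\sqcap A'\sqsubseteq B$ | $\frac12(P_A+P_{A'})\subseteq P_B$ |
| $\exists r.A\sqsubseteq B$ | $P_A+W_r\subseteq P_B$ |
| $A\sqsubseteq\exists r.B$ | $P_A\subseteq P_B+W_r$ |
| $r\sqsubseteq s$ | $W_r\subseteq W_s$ |

**Objective Function.** An assertion holds in $\eta$ iff certain inequalities hold, and these are linear in all variables jointly. We minimize the largest violation of such an inequality over the ABox.

**Theorem 4.** *This is a linear program, constructible in time polynomial in $|\mathcal T|$, $|\Sigma|$, $|\mathcal A|$ and $d$. Moreover:*

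*i) every feasible solution is a model of $\mathcal T$;*

*ii) the optimal value is zero iff $(\mathcal T,\mathcal A)$ is satisfiable;*

*iii) a solution of value zero satisfies every axiom entailed by the KB, and only axioms consistent with it.*

Lourenço et al. (2026) observe correctly that the set of *all* box triples with $P_A\cap P_{A'}\subseteq P_B$ is not convex. Theorem 4 uses a convex subset of it, and the coordinates $y$ ensure that no satisfiable KB is lost. We do not claim that this smaller program attains the optimal margin.

## 7 Discussion on Convexity in KB Embeddings

**Convex models.** Placing the elements of a model at the vertices of a simplex, and refuting convexity by a midpoint, are ideas of Gutiérrez-Basulto and Schockaert (2018). Theorem 1 applies the same geometry to losses.

**Linear relaxations.** The method $U$ is the basic linear programming relaxation of constraint satisfaction, with a maximum in place of an average. The link between that relaxation and symmetric polymorphisms is due to Kun et al. (2012); see also Butti and Dalmau (2021). Given Theorem 1, the equivalence in Theorem 2 i) is their result.

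The inequalities defining $Y$ are the standard relaxation of Horn clauses (Zwick 1998). The doubling in Example 1 is the Horn-SAT integrality gap of Guruswami and Zhou (2012). That literature bounds the fraction of constraints lost in rounding. We instead determine, for each ontology, how small the relaxed value of an unsatisfiable instance of size $n$ can be.

**Rewritability.** The ABoxes used for Theorem 2 iii) come from Larose et al. (2007). Recurrent gaps and self-feeding gaps correspond to the reachability and path-system gadgets of Lutz and Sabellek (2022), and the hardness proofs in Corollary 1 follow theirs. Polynomial-size derivation trees go back to Ullman and Van Gelder (1988).

**Scope.** Definition 1 requires the same loss functions for all individuals. Losses tailored to individual names are not covered, nor are nonconvex decoders such as a symbolic reasoner applied to the output.

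The bound $\ell\le1$ only fixes a scale. Without it, Theorem 1 holds up to a constant factor, namely the largest loss among the finitely many vectors that embed $\mathcal B$.

The margin is a worst-case guarantee over all approximate solutions. We make no empirical claim about which of them a given solver returns.

## 8 Conclusion and Future Work

Every $\mathcal{ELH}_\bot$ KB that is satisfiable can be embedded faithfully by linear programming. The precision that a complete convex method needs is $O(1)$, $k\log_2n+O(1)$ or $\Theta(n)$ bits, according to the nesting depth, and no choice of dimension or convex regions reduces it.

With inverse roles or disjunction we have characterized when the margin is positive and when it is constant. In the remaining cases we only locate it between $2^{-O(n)}$ and $O(1/n)$, and we leave the exact rates open. It would also be useful to attain the optimal rate with a program of size polynomial in the TBox.

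## A Proofs for Section 3

**Proof of Proposition 1.** Let $\varepsilon<\gamma_M(n)$ and take an embedding of $\mathcal A$ of loss at most $\varepsilon$. The assertions of loss at most $\varepsilon$ form an ABox $\mathcal A'\supseteq\mathcal A$ on the same individuals. By Definition 2, $\mathcal A'$ is consistent, which gives $\varepsilon$-faithfulness.

If $\varepsilon>\gamma_M(n)$, some inconsistent $\mathcal A'$ with at most $n$ individuals has an embedding of loss at most $\varepsilon$. Let $\mathcal A$ be a maximal consistent subset of its assertions, on the same individuals. Any assertion of $\mathcal A'\setminus\mathcal A$ shows that this embedding of $\mathcal A$ is not $\varepsilon$-faithful. ∎

**Proof of Theorem 1.** In $U$, each $\ell_A$ is linear. Each $\ell_r$ is convex because a mixture of couplings is a coupling of the mixed marginals. A homomorphism $\mathcal A\to\mathcal B$ gives a zero-loss embedding by point masses, so $U$ is complete.

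Let $M$ be complete. As $\mathcal B$ is consistent, it has a zero-loss $M$-embedding, with losses $\ell^M$ and vectors $e_t$. Given a $U$-embedding $(\mu_a)$ of $\mathcal A$, keep this setting and put $x_a=\sum_t\mu_a(t)e_t$.

For a role assertion $r(a,b)$ with optimal coupling $\kappa$, we have $(x_a,x_b)=\sum_{s,t}\kappa(s,t)(e_s,e_t)$. This also holds when $a=b$. By convexity,
$$\ell_r^M(x_a,x_b)\le\sum_{s,t}\kappa(s,t)\,\ell^M_r(e_s,e_t)\le\Pr_{\kappa}[r(s,t)\notin\mathcal B],$$
because $\ell^M_r(e_s,e_t)$ is zero when $r(s,t)\in\mathcal B$ and at most $1$ otherwise. Likewise, $\ell_A^M(x_a)\le\Pr_{\mu_a}[A(t)\notin\mathcal B]$. So no assertion has a larger loss in $M$ than in $U$. ∎

## B Proofs for Section 4

**Lemma 1.** *If $\mathcal C$ is an inconsistent tree with $m$ assertions and $\mathcal C\to\mathcal A$, then $\delta(\mathcal A)\ge1/m$.*

*Proof.* Pull an optimal $U$-embedding of $\mathcal A$ and its couplings back to $\mathcal C$. Draw the label of one node from its distribution. Then move outwards, drawing each new label from the coupling on the connecting edge, conditioned on the label already drawn.

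Every node and every edge gets its prescribed distribution. So each assertion is violated with probability at most $\delta(\mathcal A)$. Every labelling of $\mathcal C$ violates some assertion, whence $1\le m\,\delta(\mathcal A)$. ∎

**Proof of Theorem 2.**

*Item i).* By Theorem 1, a sound and complete convex method exists iff $U$ is sound.

Suppose $\mathcal B$ has symmetric polymorphisms of all arities and $\delta(\mathcal A)=0$. Take a rational optimal solution, couplings included, with common denominator $m$. Each $\mu_a$ is then a multiset of $m$ individuals of $\mathcal B$. The coupling for $r(a,b)$ is a multiset of $m$ $r$-edges of $\mathcal B$ that projects to $\mu_a$ and $\mu_b$. Applying an $m$-ary symmetric polymorphism to each $\mu_a$ gives $\mathcal A\to\mathcal B$.

Conversely, let $\mathcal A$ be the quotient of $\mathcal B^m$ by permutations of coordinates. Assigning to each tuple its empirical distribution shows $\delta(\mathcal A)=0$. If $U$ is sound, then $\mathcal A\to\mathcal B$, which gives a symmetric polymorphism.

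For the lower bound, note that the epigraphs of $\ell_A$ and $\ell_r$ are projections of rational polyhedra. They are therefore given by fixed finite lists of integer inequalities. So $\delta(\mathcal A)$ is the minimum of one coordinate $\tau\in[0,1]$ over a polytope in $D\le n\,|\mathsf{ind}(\mathcal B)|+1$ variables, whose integer constraint rows have Euclidean norm at most a constant $c$.

The minimum is attained at a vertex. By Cramer's rule and Hadamard's inequality, it is a fraction with denominator at most $c^D$. If $U$ is sound and $\mathcal A$ is inconsistent, it is positive, hence at least $c^{-D}=2^{-O(n)}$.

*Item ii).* Combine Fact 2(b) with Lemma 1. The upper bound $\gamma(n)\le1$ is trivial.

*Item iii).* For $m\ge1$ define an ABox $\mathcal P_m$. Start with the individuals $(i,s,t)$, where $0\le i\le m$ and $s,t\in\mathsf{ind}(\mathcal B)$, and assert:

- $A(i,s,t)$ if $A(s),A(t)\in\mathcal B$;
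- $r((i,s,t),(j,s',t'))$ if $|i-j|\le1$ and $r(s,s'),r(t,t')\in\mathcal B$.

Then identify all $(0,s,t)$ with the same $s$, and all $(m,s,t)$ with the same $t$.

Draw $u$ uniformly from $[0,1)$. Label $(i,s,t)$ by $t$ if $u<i/m$, and by $s$ otherwise. This respects the identifications and violates each assertion with probability at most $1/m$. Thus $\delta(\mathcal P_m)\le1/m$, and $\mathcal P_m$ has $O(m)$ individuals. It remains to show that if some $\mathcal P_m$ is consistent, then $(\mathcal T,\Sigma)$ is FO-rewritable.

Let $\mathcal P_m$ be consistent and let $\mathcal A$ be minimal inconsistent. Suppose it has assertions $\alpha,\beta$ whose sets of individuals are at distance at least $m$. Take homomorphisms $f:\mathcal A\setminus\{\beta\}\to\mathcal B$ and $g:\mathcal A\setminus\{\alpha\}\to\mathcal B$. Let $\rho(v)$ be the distance from $v$ to the individuals of $\alpha$, and map
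$$v\mapsto(\min(\rho(v),m),\,f(v),\,g(v)).$$
This preserves every assertion other than $\alpha$ and $\beta$. It preserves $\alpha$, which lies at level $0$ where only $f$ matters. It preserves $\beta$, which lies at level $m$ where only $g$ matters. So $\mathcal A\to\mathcal P_m\to\mathcal B$, a contradiction. Hence the diameter of $\mathcal A$ is bounded in terms of $m$, and Fact 2(c) applies. ∎

## C Proofs for Section 5

We use two consequences of (1). If a ditree, or a context with given input values, has root value other than $\mathsf N$, then its evaluation is a labelling with no violation. Conversely, take any labelling with no violation whose input labels contain the given input values. By monotonicity, it contains the evaluation at every node.

**Lemma 2.** *The relation $\rhd$ is transitive. If $p\rhd q$ and $q$ is exposed, then $p$ is exposed. If $k=\infty$, then some exposed gap feeds itself.*

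*Proof.* Let $g$ witness $p\rhd q$. Since $q^+\in\Lambda$, we can attach a ditree of value $q^+$ at the first input of $g$. This gives a context $g'$ with $g'(p^+)=q^+$ and $g'(p^-)=q^-$.

If $g_2$ witnesses $q\rhd q'$, then $g_2(x,g'(y))$ witnesses $p\rhd q'$. If $f$ exposes $q$, then $f(g'(y))$ exposes $p$. Finally, a chain longer than the number of gaps repeats a gap, and the first two statements apply to it. ∎

### C.1 Inconsistent ABoxes with Small Loss

**Lemma 3.** *If $1\le k<\infty$, then $\gamma(n)=O(n^{-k})$. If $k=\infty$, then $\gamma(n)\le2^{-\Omega(n)}$.*

*Proof.* We glue copies of ditrees and contexts at their roots and inputs, which we call *joints*. Suppose each copy has a random labelling that violates each assertion with probability at most $\varepsilon$. Suppose also that nodes glued to the same joint have the same marginal distribution. The node marginals then form a $U$-embedding, and the edge marginals are couplings, so $\delta\le\varepsilon$. This remains true when both inputs of one copy are glued to the same joint.

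Let $p\langle\pi\rangle$ be the distribution that gives $p^-$ probability $\pi$ and $p^+$ probability $1-\pi$. We use four random labellings.

1. *A ditree of value $p^+$.* Use its evaluation, and with probability $\pi$ relabel the root by $p^-$. The root has distribution $p\langle\pi\rangle$, and violations have probability at most $\pi$.

2. *A context witnessing that $p$ is recurrent,* for $\pi+\varepsilon\le1$. With probability $1-\pi-\varepsilon$ evaluate it on $p^+$. With probability $\pi$ evaluate it on $p^-$. With probability $\varepsilon$ evaluate it on $p^-$ and then relabel the input by $p^+$. The input has distribution $p\langle\pi\rangle$ and the root has $p\langle\pi+\varepsilon\rangle$. Violations have probability at most $\varepsilon$.

3. *A context witnessing $p\rhd q$,* for $\pi+\sigma\le1$. Evaluate it on $(q^-,p^+)$ with probability $\pi$, on $(q^+,p^-)$ with probability $\sigma$, and on $(q^+,p^+)$ otherwise. The inputs have distributions $q\langle\pi\rangle$ and $p\langle\sigma\rangle$, and the root has $q\langle\pi+\sigma\rangle$. Nothing is violated.

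4. *A context exposing $p$.* Evaluate it on $p^-$. The input has distribution $p\langle1\rangle$, and nothing is violated.

**Finite depth.** Take a chain $p_1\rhd\dots\rhd p_k$ with $p_k$ exposed, and fix contexts witnessing this. For $m\ge1$, create joints $a_{i,j}$ with $1\le i\le k$ and $0\le j\le m$:

- $a_{i,0}$ is the root of a ditree of value $p_i^+$;
- for $j\ge1$, $a_{1,j}$ is the root of a copy of the recurrence context for $p_1$, with input $a_{1,j-1}$;
- for $i\ge2$ and $j\ge1$, $a_{i,j}$ is the root of a copy of the context for $p_{i-1}\rhd p_i$, with inputs $a_{i,j-1}$ and $a_{i-1,m}$;
- $a_{k,m}$ is the input of the context exposing $p_k$.

The resulting ABox has $O(m)$ individuals. By induction, a labelling with no violation would contain $p_i^+$ at every $a_{i,j}$. It would then contain $\mathsf N$ at the last root, so the ABox is inconsistent.

Put $\varepsilon=m^{-k}$ and give $a_{i,j}$ the distribution $p_i\langle j\,m^{i-1}\varepsilon\rangle$. Labellings 1–4 realize these marginals, and $a_{k,m}$ gets $p_k\langle1\rangle$. Hence $\delta\le m^{-k}$.

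**Infinite depth.** By Lemma 2, some exposed $p$ has $p\rhd p$. Let $a_0$ be the root of a ditree of value $p^+$. For $j<m$, let $a_{j+1}$ be the root of a feeding context with both inputs glued to $a_j$. Attach the exposing context at $a_m$.

As before, the ABox is inconsistent and has $O(m)$ individuals. Giving $a_j$ the distribution $p\langle2^{j-m}\rangle$ shows $\delta\le2^{-m}$.

In both cases, choose the largest $m$ for which there are at most $n$ individuals. Then $m=\Omega(n)$. ∎

### C.2 Small Inconsistent Trees

**Lemma 4.** *Every inconsistent ABox $\mathcal A$ with at most $n$ individuals receives a homomorphism from an inconsistent ditree with $2^{O(n)}$ assertions. If $k<\infty$, then $O(n^k)$ assertions suffice.*

*Proof.* Let $t_a^i$ be the value of the depth-$i$ unfolding of $\mathcal A$ from $a$ along outgoing edges. These types increase with $i$ and stabilize. If none were $\mathsf N$, their limits would form a labelling with no violation. So some ditree of value $\mathsf N$ maps to $\mathcal A$.

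Choose such a ditree $\mathcal C$ with the fewest assertions, and fix a homomorphism to $\mathcal A$. Write $\mathcal C_v$ for the subtree at $v$, and let $h=|\mathsf N|$. *Deleting* a role assertion also removes the subtree below it. Minimality gives four properties.

(a) No node other than the root has value $\mathsf N$.

(b) Deleting any assertion changes the value of the root.

(c) Every node has at most $h$ children. Indeed, by (b), each child contributes to the union in (1) a name that no other child contributes.

(d) Every branch has at most $n|\Lambda|$ nodes. Otherwise two of its nodes have the same image and the same value, and the lower subtree can replace the upper one.

Each node carries at most $h$ concept assertions, so it suffices to count nodes. Properties (c) and (d) give the bound $2^{O(n)}$. From now on let $k<\infty$.

For a non-root node $v$ and an assertion $e$ of $\mathcal C_v$, let $\mathsf{val}_e(v)$ be the value of $v$ after deleting $e$. Put
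$$\mathsf{gap}(v,e)=(\mathsf{val}_e(v),\ \mathsf{val}(v)).$$
By monotonicity, (a) and (b), this is a gap. It is exposed by the context obtained from $\mathcal C$ by replacing $\mathcal C_v$ with an input.

The *rank* of such a gap is the greatest length of a chain ending in it, or $0$ if there is none. All these ranks are at most $k$. For $j\ge1$, call $v$ *$j$-heavy* if some $\mathsf{gap}(w,e)$ with $w$ in $\mathcal C_v$ has rank at least $j$. The parent of a $j$-heavy node is $j$-heavy, and no node is $(k+1)$-heavy.

**Claim 1.** *If $\mathcal C_v$ has a branch with more than $|\Lambda|^2+2$ nodes, then $v$ is $1$-heavy.*

Let $e$ be the last edge of the branch. The branch has more than $|\Lambda|^2$ inner nodes. So two of them, $u$ strictly below $u'$, satisfy $\mathsf{gap}(u,e)=\mathsf{gap}(u',e)=p$. Replacing $\mathcal C_u$ with an input in $\mathcal C_{u'}$ gives a context that fixes both $p^+$ and $p^-$. So $p$ is recurrent, which proves the claim.

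By Ramsey's theorem, there is a constant $K$ such that every colouring of the pairs from $\{1,\dots,K\}$ with $|\Lambda|^2$ colours has a monochromatic triangle.

**Claim 2.** *Suppose a branch of $\mathcal C_v$ has $K$ nodes that each have a $j$-heavy child off the branch. Then $v$ is $(j+1)$-heavy.*

List these nodes bottom-up as $v_1,\dots,v_K$, and let $u_i$ be the child of $v_i$ on the branch. In the subtree of the heavy off-branch child of $v_i$, choose $w_i$ and $e_i$ such that $\mathsf{gap}(w_i,e_i)$ has rank at least $j$.

For $i<i'$, the assertion $e_i$ lies in $\mathcal C_{u_{i'}}$. Colour the pair $\{i,i'\}$ by $\mathsf{gap}(u_{i'},e_i)$. A monochromatic triangle $a<b<c$ gives a gap
$$q=\mathsf{gap}(u_b,e_a)=\mathsf{gap}(u_c,e_a)=\mathsf{gap}(u_c,e_b).$$
Let $p=\mathsf{gap}(w_b,e_b)$. The subtrees at $u_b$ and $w_b$ are disjoint and lie strictly below $u_c$. Replace them in $\mathcal C_{u_c}$ with a first and a second input, obtaining a context $g$. Then:

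- deleting nothing shows $g(q^+,p^+)=q^+$;
- deleting $e_a$, which lies in $\mathcal C_{u_b}$, shows $g(q^-,p^+)=q^-$;
- deleting $e_b$, which lies in $\mathcal C_{w_b}$, shows $g(q^+,p^-)=q^-$.

Thus $p\rhd q$, and $q$ has rank at least $j+1$. This proves the claim.

Let $s_j$ be the largest number of nodes of a subtree $\mathcal C_v$ with $v$ not $j$-heavy, or $0$ if there is no such $v$. Claim 1 and (c) give $s_1=O(1)$.

Let $v$ be $j$-heavy but not $(j+1)$-heavy. The $j$-heavy nodes of $\mathcal C_v$ form a tree $H$ rooted at $v$. By Claim 2, each branch of $H$ has fewer than $K$ nodes with two or more children in $H$. So $H$ has at most $h^K$ leaves and, by (d), at most $h^Kn|\Lambda|$ nodes. Each of them has at most $h$ children outside $H$. Therefore
$$s_{j+1}\le h^Kn|\Lambda|\,(1+h\,s_j).$$
This gives $s_{k+1}=O(n^k)$, which bounds the size of $\mathcal C$ because its root is not $(k+1)$-heavy. ∎

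**Proof of Theorem 3.** Lemmas 1 and 4 give $\gamma(n)\ge2^{-O(n)}$ in all cases, and $\gamma(n)=\Omega(n^{-k})$ for finite $k$. The matching upper bounds are Lemma 3 and, for $k=0$, the bound $\gamma(n)\le1$. ∎

### C.3 The Corollaries

**Proof of Corollary 1.** If $k=0$, then $\gamma(n)=\Theta(1)$, so Theorem 2 iii) gives FO-rewritability. Membership in P follows by computing the types $t_a^i$ of Lemma 4 until they stabilize.

*Membership in NL for finite $k$.* Keep a stack of pairs (individual, type), starting from a guessed pair $(a,\mathsf N)$. Pop a pair $(a,t)$. Guess concept assertions at $a$, at most $h$ assertions $r_i(a,b_i)$, and types $t_i$ that together produce $t$ in (1). Push the pairs $(b_i,t_i)$ in a guessed order, and accept when the stack is empty. An accepting run describes an inconsistent ditree that maps to the ABox.

A stack of constant size suffices for the tree $\mathcal C$ of Lemma 4. Let the *level* of a node be the largest $j$ for which it is $j$-heavy, or $0$ if there is none. Visit children in order of increasing level. Subtrees of level $0$ have constant size. Along a path of nodes of level $j\ge1$, siblings of level $j$ are left waiting at fewer than $K$ nodes, by Claim 2. So each of the $k$ positive levels adds at most $(K+1)h$ stack entries.

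*Hardness.* Let $k=\infty$, and take an exposed $p$ with $p\rhd p$. Consider a propositional Horn program with facts, rules $u\wedge v\to w$ and a goal, and use its atoms as joints. Attach a ditree of value $p^+$ rooted at each fact. For each rule, add a feeding context with inputs $u,v$ and root $w$. Add the exposing context with the goal as input.

If the goal is derivable, monotonicity makes this ABox inconsistent. Otherwise, label derivable atoms by $p^+$, other atoms by $p^-$, and the remaining nodes by evaluation. For each rule, the value computed at the root is contained in the label of that root. Enlarging the root label violates no assertion of the copy, so the ABox is consistent. This proves P-hardness.

If $1\le k<\infty$, Lemma 2 gives a gap that is recurrent and exposed. The same construction with rules $u\to w$ and the recurrence context reduces from directed reachability. ∎

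**Proof of Corollary 2.** Fix gaps $p,q$. To each ditree containing a subset of the two inputs, assign that subset and its three values under $(q^+,p^+)$, $(q^-,p^+)$ and $(q^+,p^-)$.

These ditrees are generated from single non-input nodes and single edges to an input by two operations: adding an edge above the root, and merging the roots of two ditrees with disjoint inputs. Both operations act on the assigned data in polynomial time, and there are $2^{O(h)}$ possible data. So a fixpoint computation decides $p\rhd q$ in exponential time. The set $\Lambda$, recurrence and exposure are computed in the same way. The nesting depth is then found by cycle detection and a longest-path computation on at most $4^h$ gaps.

The TBox $\{A\sqcap F\sqsubseteq\bot\}$ is FO-rewritable and so has depth $0$. The TBox of Example 1 has depth $\infty$ by Theorem 3. For $1\le k<\infty$, take $A_k\sqcap F\sqsubseteq\bot$ together with
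$$\exists r_i.A_i\sqsubseteq B_i,\qquad\exists s_i.A_{i-1}\sqsubseteq C_i,\qquad B_i\sqcap C_i\sqsubseteq A_i\qquad(1\le i\le k).$$
Let $\Sigma$ contain all these symbols except the $B_i$ and $C_i$.

Let $c_i(x,y)$ be a root with an $r_i$-edge to $x$ and an $s_i$-edge to $y$. Write $A_{i-1}$ for a leaf carrying that assertion, and put $p_i=(\{C_i\},\{A_i,B_i,C_i\})$. Then:

- $c_1(x,A_0)$ shows that $p_1$ is recurrent;
- $c_i(c_i(x,y),A_{i-1})$ shows $p_{i-1}\rhd p_i$ for $i\ge2$;
- $c_k(x,A_{k-1})$ with $F$ asserted at its root exposes $p_k$.

So the depth is at least $k$.

Conversely, a shortest derivation of $A_i(a)$ is an $r_i$-path with at most $n$ nodes, each of which needs at most one derivation of $A_{i-1}$. So inconsistent trees of size $O(n^k)$ suffice. Lemma 1 gives $\gamma(n)=\Omega(n^{-k})$, and by Theorem 3 the depth is exactly $k$. ∎

## D Proofs for Section 6

**Proof of Theorem 4.** The definitions of $Y$ and $\eta(r)$ need polynomially many subsumption tests, each taking polynomial time. All constraints are linear, and the objective is a maximum of polynomially many affine functions and zero. This gives a linear program of the stated size.

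For a type $t\ne\mathsf N$, let $\chi(t)$ be the vector that is $0$ on $t$ and $1$ elsewhere. Since $t$ is closed, $\chi(t)\in Y$. Also, taking $A'=\top$ in the definition of $Y$ shows
$$y_B\le y_A\quad\text{for all }y\in Y\text{ whenever }\mathcal T\models A\sqsubseteq B.\tag{2}$$

*Item i).* The domain is nonempty, $\eta(\top)=Y\times Q$ and $\eta(\bot)=\emptyset$. We check each form of axiom.

- **$A\sqcap A'\sqsubseteq B$.** If $(y,z)\in\eta(A)\cap\eta(A')$, then $y_B\le y_A+y_{A'}=0$ and $z=\frac12(z+z)\in P_B$.

- **$\exists r.A\sqsubseteq B$.** If $((y,z),(y',z'))\in\eta(r)$ and $(y',z')\in\eta(A)$, then $y_B\le y'_A=0$ and $z\in P_A+W_r\subseteq P_B$.

- **$r\sqsubseteq s$.** If $\mathcal T\models\exists s.A\sqsubseteq B$, then $\mathcal T\models\exists r.A\sqsubseteq B$. Together with $W_r\subseteq W_s$, this gives $\eta(r)\subseteq\eta(s)$.

- **$A\sqsubseteq\exists r.B$.** Let $(y,z)\in\eta(A)$. By (2) and $y_\bot=1$, the concept $A$ is satisfiable, and hence so is $B$. Put $y'=\chi(\mathsf{cl}(\{B\}))$. Since $P_A\subseteq P_B+W_r$, there is $z'\in P_B$ with $z-z'\in W_r$. Then $(y',z')\in\eta(B)$.

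  It remains to show $y_{B'}\le y'_{A'}$ whenever $\mathcal T\models\exists r.A'\sqsubseteq B'$. This is trivial if $y'_{A'}=1$. Otherwise $\mathcal T\models B\sqsubseteq A'$, so $\mathcal T\models A\sqsubseteq B'$, and (2) gives $y_{B'}\le y_A=0$.

*Item ii).* By i), a solution of value zero is a model of the KB. Conversely, if the KB is satisfiable, take a labelling $(t_a)$ with no violation. Set every $P_A=Q$ and every $W_r=\{0\}$, and place $a$ at $(\chi(t_a),0)$. All constraints and all concept assertions hold. For $r(a,b)\in\mathcal A$ and $\mathcal T\models\exists r.A\sqsubseteq B$, if $A\in t_b$ then $B\in r[t_b]\subseteq t_a$. So the role assertions hold too.

*Item iii).* A solution of value zero is a classical model of the KB. It therefore satisfies every entailed axiom, and it witnesses that each axiom it satisfies is consistent with the KB. ∎
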